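# The gradient norm term in the Eckstein–Silva criterion: finite versus infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The Eckstein–Silva criterion for augmented Lagrangian subproblems bounds two terms: an inner product involving an auxiliary sequence, and the squared norm of a subgradient. This paper asks whether the second term is needed, for convex problems with a saddle point and penalties bounded away from zero. In finite dimension, changing only the update of the auxiliary sequence allows the norm tolerance to vanish arbitrarily slowly. An update by projection gives bounded multipliers with optimal limit points, and a Gaussian average of projections makes them converge. With the latter update, for differentiable problems on a bounded box with bounded penalties, the norm term can be deleted outright and the primal iterates remain asymptotically optimal. When both variables and multipliers lie in infinite-dimensional Hilbert spaces, the answer is reversed. For a constant penalty, nonincreasing absolute tolerances and a concave relative tolerance, some deterministic update guarantees asymptotic feasibility if and only if the absolute tolerances are square summable and the relative tolerance is at most linear.

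**Mathematics Subject Classification** 90C25 · 90C30

## 1 Introduction, motivation, and summary

This paper asks how small the subproblem gradients of an augmented Lagrangian method have to be. The model problem is

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $h$ is affine, and $f$ and the components of $g$ are convex and differentiable on $\mathbb R^n$. Given multipliers $p^{k-1}=(\lambda^{k-1},\mu^{k-1})\in\mathbb R^m$, iteration $k$ of the method of multipliers finds an approximate minimizer $x^k$ of

$$L_k(x)=f(x)+\langle\lambda^{k-1},h(x)\rangle+\frac{c_k}{2}\|h(x)\|^2+\frac1{2c_k}\big\|\max\{0,\mu^{k-1}+c_kg(x)\}\big\|^2 \tag{2}$$

and sets

$$\lambda^k=\lambda^{k-1}+c_kh(x^k),\qquad \mu^k=\max\{0,\mu^{k-1}+c_kg(x^k)\}. \tag{3}$$

We assume throughout that $\inf_k c_k>0$. Write $y^k=\nabla L_k(x^k)$ and $\Delta_k=\|p^k-p^{k-1}\|$.

Rockafellar's analysis [13] controls the error in the subproblem's objective value, which is usually unknown. Eckstein [6] gave a testable condition on $y^k$ with summable tolerances. Eckstein and Silva [7] then replaced the tolerance sequence by one parameter $\sigma\in[0,1)$ and an auxiliary sequence $\{w^k\}$:

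$$2c_k\big|\langle w^{k-1}-x^k,y^k\rangle\big|+c_k^2\|y^k\|^2\le\sigma\Delta_k^2, \tag{4}$$

$$w^k=w^{k-1}-c_ky^k. \tag{5}$$

When a saddle point exists, they showed that $\{x^k\}$ is asymptotically optimal and that $\{p^k\}$ is bounded with optimal limit points. Alves and Svaiter [1] proved that $\{p^k\}$ converges. Later work has supplied local rates [15], relaxed multiplier steps [8], and a proximal version [16]. Each of these methods retains the norm term, which forces the subproblem gradients to be square summable.

Eckstein and Silva ask whether the inner product can be removed from (4). We ask about the other term, a question we have not seen raised. The two terms make very different demands on a subproblem solver. The inner product is one number, which a line search can control. The norm term asks for accuracy in every direction at once. We therefore split (4) into

$$2c_k\langle x^k-w^{k-1},y^k\rangle\le\sigma\Delta_k^2, \tag{6}$$

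$$c_k\|y^k\|\le\epsilon_k+\phi(\Delta_k). \tag{7}$$

Here $0\le\epsilon_k\to0$, and $\phi:[0,\infty)\to[0,\infty)$ is a *modulus*: a continuous, concave, nondecreasing function with $\phi(0)=0$. Condition (4) implies (6)–(7) with $\epsilon_k=0$ and $\phi(t)=\sqrt\sigma\,t$. Since $w^k$ enters neither (2) nor (3), we are free to update it differently. For which tolerances in (7) does *some* update make the method converge?

For convex problems with a saddle point, we prove the following.

- **In finite dimension, every such tolerance is admissible.** One may take $\epsilon_k=1/\log(k+1)$, or $\phi(t)=t^{1/100}$. An update requiring one projection per iteration recovers the conclusions of [7] for this case (Proposition 1). An averaged update also makes the multipliers converge (Proposition 2). Neither result needs smoothness, bounded solution sets, or any assumption on the subproblem solver.
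- **The norm condition can sometimes be omitted.** With the averaged update, for differentiable problems on a bounded box with bounded penalties, (6) alone gives bounded multipliers and primal asymptotic optimality (Proposition 3).
- **In infinite dimension, the order of the norm term in (4) cannot be improved.** Suppose both the variable and multiplier spaces are infinite-dimensional, the penalty is constant, and $\{\epsilon_k\}$ is nonincreasing. A deterministic update guaranteeing asymptotic feasibility exists exactly when $\sum_k\epsilon_k^2<\infty$ and $\phi(t)=O(t)$ (Proposition 4).

The proof in [7] measures distance to a fixed saddle point. We instead use a moving point that satisfies all the inequalities on saddle points revealed so far. The errors $y^k$ are then multiplied by the displacements of that point, and in finite dimension these displacements can be made summable.

The ingredients come from several sources. Projection onto cuts generated by a monotone operator appears in [10,14]. Following nested convex sets along a path of finite length is known as *nested convex body chasing* [3]. We use the finite length of self-contracted sequences [4,11], and our Lemma 3 is a Gaussian variant of the Steiner point argument in [3]. Ho et al. [9] use such paths in a similar spirit to select models in adaptive control. What is new here is their use in an error criterion, the argument for multiplier convergence, and the matching obstruction in infinite dimension.

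Arbitrary vanishing tolerances also occur in safeguarded augmented Lagrangian methods [2]; see [5] for a recent treatment of safeguarding in the convex case. Those methods restrict the multipliers used in the subproblems and may drive the penalty to infinity. Here (2)–(3) are unchanged and the penalty may be constant.

Section 2 sets up the duality framework, and Sect. 3 defines the two updates. Section 4 proves convergence in finite dimension, and Sect. 5 specializes to variable bounds. Section 6 treats infinite dimension, and Sect. 7 concludes.

## 2 Parametric duality and the cuts of a multiplier method

We use Rockafellar's framework [12] in the notation of [7]. Let $X$ and $U$ be real Hilbert spaces and let $F:X\times U\to(-\infty,+\infty]$ be closed proper convex. Put

$$Q(y,p)=\inf_{x,u}\{F(x,u)-\langle x,y\rangle-\langle u,p\rangle\}.$$

The primal problem minimizes $F(\cdot,0)$ and the dual problem maximizes $Q(0,\cdot)$. A *saddle point* is a pair $z^*=(x^*,p^*)$ with $(0,p^*)\in\partial F(x^*,0)$. **We assume that a saddle point exists.** The two problems then have a common value $f^*$, and the set $Z^*$ of saddle points is the product of their solution sets.

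An inexact multiplier step is described by

$$(y^k,p^k)\in\partial F(x^k,u^k),\qquad u^k=\frac{p^{k-1}-p^k}{c_k}. \tag{8}$$

For problem (1), let $F(x,(r,s))$ equal $f(x)$ when $h(x)+r=0$ and $g(x)+s\le0$, and $+\infty$ otherwise. Then (8) says that $y^k=\nabla L_k(x^k)$ and that (3) holds [7, Sect. 3].

Each step defines an affine function

$$\gamma_k(x,p)=\langle y^k,x^k-x\rangle+\langle u^k,p^k-p\rangle .$$

The subgradient inequalities for $F$ at $(x^*,0)$ and at $(x^k,u^k)$ give

$$0\le F(x^k,u^k)-f^*-\langle p^*,u^k\rangle\le\gamma_k(z^*)\qquad\forall\,z^*\in Z^*. \tag{9}$$

Thus every saddle point satisfies the *cut* $\gamma_k\ge0$. Expanding $\|(p^k-p)+c_ku^k\|^2$ shows that, for every $(x,p)$,

$$\|p^k-p\|^2+\Delta_k^2+2c_k\gamma_k(x,p)=\|p^{k-1}-p\|^2+2c_k\langle y^k,x^k-x\rangle. \tag{10}$$

The next lemma isolates the limiting argument of [7].

**Lemma 1** *Suppose (8) holds for all $k$, $\{p^k\}$ is bounded, and $\Delta_k\to0$. Then $u^k\to0$. Furthermore:*

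*(a) If $\gamma_k(z^*)\to0$ for some $z^*\in Z^*$, then $F(x^k,u^k)\to f^*$ and every weak limit point of $\{x^k\}$ is a primal solution.*

*(b) If (6) holds, $\{w^k\}$ is bounded, and $y^k\to0$, then the hypothesis of (a) holds, $Q(y^k,p^k)\to f^*$, and every weak limit point of $\{p^k\}$ is a dual solution.*

*Proof* We have $\|u^k\|=\Delta_k/c_k\to0$. Part (a) follows from (9) and the weak lower semicontinuity of $F$. In part (b), condition (6) gives

$$0\le\gamma_k(z^*)\le\frac{\sigma\Delta_k^2}{2c_k}+\langle y^k,w^{k-1}-x^*\rangle+\langle u^k,p^k-p^*\rangle\to0 .$$

By (8) and Fenchel's equality,

$$Q(y^k,p^k)=F(x^k,u^k)-\gamma_k(z^*)-\langle x^*,y^k\rangle-\langle p^*,u^k\rangle\to f^* .$$

Weak upper semicontinuity of $Q$ gives the last claim. □

## 3 An abstract method with a separate norm tolerance

Until Sect. 6, let $X=\mathbb R^n$ and $U=\mathbb R^m$. Fix a closed convex set $K_0\supseteq Z^*$, for example the whole space, and define

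$$K_k=\{z\in K_0:\ \gamma_j(z)\ge0,\ j=1,\dots,k\}.$$

These sets are closed, convex and nested, and they contain $Z^*$ by (9). Both of our updates choose a point $z^k=(w^k,q^k)\in K_k$. Only $w^k$ is used in the error criterion. We write $P_D$ for the projection onto a closed convex set $D$.

The *projection update* starts from any $z^0\in K_0$ and sets

$$(w^k,q^k)=P_{K_k}(w^{k-1},q^{k-1}). \tag{11}$$

If $K_0$ is the whole space, the dual of this projection problem is a quadratic program in $k$ nonnegative variables.

For the second update, let $\nu=n+2m$ and let $\xi$ be a standard Gaussian vector in $\mathbb R^\nu$. For $a\in\mathbb R^\nu$, $\rho>0$, and nonempty closed convex $D\subseteq\mathbb R^\nu$, define

$$S_{a,\rho}(D)=\mathbb E\big[P_D(a+\rho\xi)\big].$$

We apply this map to the sets

$$D_k=\{(x,p,p'):\ (x,p)\in K_k,\ (x,p')\in K_k\}.$$

Fix any $x^0\in\mathbb R^n$ and $\rho>0$, and let $a=(x^0,p^0,p^0)$. The *averaged update* is

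$$(w^k,q^k,q^k)=S_{a,\rho}(D_k),\qquad k\ge0. \tag{12}$$

The last two components agree because interchanging them is an isometry preserving both $D_k$ and the distribution of $a+\rho\xi$. The second copy of the multiplier will let us compare two dual solutions. Neither update depends on $\sigma$, $\{\epsilon_k\}$ or $\phi$.

Conditions (6)–(8) can always be met when $\epsilon_k>0$. The function $F(x,u)-\langle p^{k-1},u\rangle+\frac{c_k}2\|u\|^2$ is bounded below, since $F(x,u)\ge f^*+\langle p^*,u\rangle$. Add $\frac\eta2\|x-w^{k-1}\|^2$ to it, with $0<\eta\le1$, and minimize. The minimizer satisfies (8) with $y^k=\eta(w^{k-1}-x^k)$, and hence satisfies (6). The added term stays bounded as $\eta\downarrow0$, so $\|y^k\|^2=O(\eta)$ and (7) holds for small $\eta$.

Some change to (5) is necessary, even if its step is scaled down. Consider the update $w^k=w^{k-1}-\tau c_ky^k$ with $\tau>0$ and $c_k=1$, applied to minimizing $0$ subject to $\beta x=0$, where $x\in\mathbb R$ and $\beta=2/\sqrt\tau$. For any $t>0$, the sequences

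$$p^k=(-1)^k\,t/2,\qquad x^k=w^{k-1}=(-1)^k\,t/\beta,\qquad y^k=\beta p^k$$

obey this update, (6) and (8). They have $\Delta_k=t$ and $|y^k|=t/\sqrt\tau$. If $\phi(t)/t$ is unbounded, then (7) holds for a suitable $t$, yet the constraint violation is always $t$.

## 4 Convergence proofs in finite dimension

Much of the analysis needs only the growth condition

$$c_k\|y^k\|\le M\big(1+\|p^{k-1}\|+\|p^k\|\big)\qquad\forall\,k\ge1, \tag{13}$$

for some constant $M$ that the algorithm need not know. Condition (7) implies (13), because $\phi(t)\le\phi(1)(1+t)$.

**Lemma 2** *Let $\sigma\in[0,1)$ and suppose (6), (8) and (13) hold for all $k\ge1$. Suppose that $z^k=(w^k,q^k)\in K_k$ for all $k$ and that $\sum_k\|z^k-z^{k-1}\|<\infty$. Then $\{p^k\}$ is bounded, and*

$$\sum_{k}\Delta_k^2<\infty,\qquad\sum_kc_k\gamma_k(z^k)<\infty .$$

*Proof* Put $\delta_k=\|z^k-z^{k-1}\|$ and $d_k=\|p^k-q^k\|$. Apply (10) at $(x,p)=z^k$, write $x^k-w^k=(x^k-w^{k-1})+(w^{k-1}-w^k)$, and use (6). The result is

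$$d_k^2+(1-\sigma)\Delta_k^2+2c_k\gamma_k(z^k)\le(d_{k-1}+\delta_k)^2+2c_k\|y^k\|\delta_k. \tag{14}$$

Every term on the left is nonnegative, since $z^k\in K_k$.

The sequence $\{q^k\}$ is bounded, so (13) gives $c_k\|y^k\|\le M'(1+d_{k-1}+d_k)$ for some $M'$. Let $\alpha_k=1+d_k^2$. Since $2d_k\le\alpha_k$ and $\{\delta_k\}$ is bounded, there is a constant $C$ for which the right side of (14) is at most

$$d_{k-1}^2+C\delta_k(\alpha_{k-1}+\alpha_k). \tag{15}$$

For large $k$ we have $C\delta_k\le1/2$, and therefore

$$\alpha_k\le\frac{1+C\delta_k}{1-C\delta_k}\,\alpha_{k-1}\le(1+4C\delta_k)\,\alpha_{k-1}.$$

Because $\{\delta_k\}$ is summable, $\{\alpha_k\}$ is bounded, and so is $\{p^k\}$. The second term in (15) is then summable. Summing (14) gives the remaining claims. □

For the projection update we use the following theorem of Daniilidis et al. [4], which extends work of Manselli and Pucci [11]. *If a bounded sequence in a finite-dimensional Euclidean space satisfies*

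$$\|z^j-z^k\|\le\|z^i-z^k\|\quad\text{whenever } i\le j\le k, \tag{16}$$

*then $\sum_k\|z^k-z^{k-1}\|<\infty$.*

**Proposition 1** *Let $F$ be closed proper convex on $\mathbb R^n\times\mathbb R^m$ and have a saddle point. Let $\sigma\in[0,1)$, $\inf_kc_k>0$ and $\epsilon_k\to0$, and let $\phi$ be any modulus. If (6)–(8) and (11) hold for all $k\ge1$, then:*

- *$\{p^k\}$ is bounded, $\{w^k\}$ converges, and $\sum_k\Delta_k^2<\infty$.*
- *$u^k\to0$ and $y^k\to0$.*
- *$F(x^k,u^k)\to f^*$ and $Q(y^k,p^k)\to f^*$.*
- *Every limit point of $\{x^k\}$ is a primal solution, and every limit point of $\{p^k\}$ is a dual solution.*

*Proof* Projections are nonexpansive, so $\|z^l-z\|\le\|z^{l-1}-z\|$ for all $z\in K_l$. Taking $z\in Z^*$ shows that $\{z^k\}$ is bounded. Taking $z=z^k$, which belongs to $K_l$ for every $l\le k$, gives (16). Hence $\{z^k\}$ has finite length and Lemma 2 applies. Since $\Delta_k\to0$, condition (7) gives $y^k\to0$. Lemma 1 supplies the rest. □

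If the dual solution is unique, Proposition 1 already gives convergence of $\{p^k\}$. The averaged update gives convergence in general, and its primal conclusions do not need $y^k\to0$. Both improvements come from part (c) of the next lemma.

**Lemma 3** *Let $a\in\mathbb R^\nu$ and $\rho>0$, and let $D_0\supseteq D_1\supseteq\cdots$ be closed convex subsets of $\mathbb R^\nu$ with a common point $b$. Write $s^k=S_{a,\rho}(D_k)$.*

*(a) We have $s^k\in D_k$. If $a\in D_k$, then $\|s^k-a\|\le\rho\sqrt\nu$.*

*(b) The sequence has finite length:*

$$\sum_{k\ge1}\|s^k-s^{k-1}\|\le\frac{\sqrt\nu}{2\rho}\Big(\|a-b\|^2+(\nu+1)\rho^2\Big).$$

*(c) For every $a'\in\mathbb R^\nu$ and $\rho'\in(0,\rho)$ there is a constant $C$ such that*

$$\psi\big(S_{a',\rho'}(D_k)\big)\le C\,\psi(s^k)$$

*for every $k$ and every affine function $\psi$ that is nonnegative on $D_k$.*

*Proof* A closed convex set contains the mean of any integrable random vector with values in it. If $a\in D_k$, then $\|P_{D_k}(a+\rho\xi)-a\|\le\rho\|\xi\|$, and $\mathbb E\|\xi\|\le\sqrt\nu$. This proves (a).

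For (b), let $\theta_k=\frac12\operatorname{dist}(\cdot,D_k)^2$. This function has at most quadratic growth and has the Lipschitz gradient $I-P_{D_k}$. Gaussian integration by parts gives

$$s^{k-1}-s^k=\mathbb E\big[\nabla(\theta_k-\theta_{k-1})(a+\rho\xi)\big]=\frac1\rho\,\mathbb E\big[(\theta_k-\theta_{k-1})(a+\rho\xi)\,\xi\big].$$

Now $0\le\theta_{k-1}\le\theta_k\le\frac12\|\cdot-b\|^2$. Taking norms inside the expectation and telescoping, we find

$$\sum_k\|s^k-s^{k-1}\|\le\frac1{2\rho}\,\mathbb E\big[\|a-b+\rho\xi\|^2\,\|\xi\|\big].$$

When the square is expanded, the cross term has mean zero by symmetry. The identity $\mathbb E\|\xi\|^3=(\nu+1)\mathbb E\|\xi\|$ then gives (b).

For (c), since $\rho'<\rho$, the density of $a'+\rho'\xi$ is at most a constant $C$ times the density of $a+\rho\xi$. Integrate the nonnegative function $\psi\circ P_{D_k}$ against both densities, and use that the affine function $\psi$ commutes with expectation. □

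**Proposition 2** *Let $F$, $\sigma$ and $\{c_k\}$ be as in Proposition 1. If (6), (8), (12) and (13) hold for all $k$, then:*

- *$\{p^k\}$ is bounded, $\{w^k\}$ converges, $\sum_k\Delta_k^2<\infty$, and $u^k\to0$.*
- *$F(x^k,u^k)\to f^*$, and every limit point of $\{x^k\}$ is a primal solution.*
- *If also $y^k\to0$, at any rate, then $Q(y^k,p^k)\to f^*$ and $\{p^k\}$ converges to a dual solution.*

*In particular, all these conclusions hold under (6)–(8) and (12), for any $\epsilon_k\to0$ and any modulus $\phi$.*

*Proof* By Lemma 3(a) and (b), the points $z^k=(w^k,q^k)$ satisfy the hypotheses of Lemma 2. This gives the first conclusion and the summability of $\{c_k\gamma_k(z^k)\}$. By (13), $\{y^k\}$ is bounded. If (7) holds, then $y^k\to0$.

We next transfer this summability to points close to $Z^*$. Let $x^*$ be a primal solution and let $\pi_1,\pi_2$ be dual solutions, possibly equal. Then $a'=(x^*,\pi_1,\pi_2)$ lies in every $D_k$. Fix $\rho'\in(0,\rho)$ and set

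$$(\tilde x^k,\pi_1^k,\pi_2^k)=S_{a',\rho'}(D_k).$$

By Lemma 3, this sequence has finite length and stays within $\rho'\sqrt\nu$ of $a'$. Apply Lemma 3(c) to $\psi(x,p,p')=\gamma_k(x,p)+\gamma_k(x,p')$, which is nonnegative on $D_k$. We obtain

$$\gamma_k(\tilde x^k,\pi_1^k)+\gamma_k(\tilde x^k,\pi_2^k)\le2C\gamma_k(z^k),$$

with $C$ independent of $k$. Both terms on the left are nonnegative, so

$$\sum_kc_k\gamma_k(\tilde x^k,\pi_i^k)<\infty,\qquad i=1,2. \tag{17}$$

For the second conclusion, note that

$$0\le\gamma_k(x^*,\pi_1)\le\gamma_k(\tilde x^k,\pi_1^k)+\rho'\sqrt\nu\,\sup_j\|(y^j,u^j)\| .$$

The first term on the right tends to zero by (17), and $\rho'$ can be arbitrarily small. Hence $\gamma_k(x^*,\pi_1)\to0$, and Lemma 1(a) applies.

For the third conclusion, put $v^k=\pi_2^k-\pi_1^k$. The two expressions in (17) have the same primal argument, so $y^k$ cancels from their difference:

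$$c_k\gamma_k(\tilde x^k,\pi_2^k)-c_k\gamma_k(\tilde x^k,\pi_1^k)=\langle p^k-p^{k-1},v^k\rangle .$$

The right side is therefore absolutely summable. Moreover,

$$\langle p^k,v^k\rangle-\langle p^{k-1},v^{k-1}\rangle=\langle p^k-p^{k-1},v^k\rangle+\langle p^{k-1},v^k-v^{k-1}\rangle .$$

The last term is absolutely summable because $\{p^k\}$ is bounded and $\{v^k\}$ has finite length. Thus $\{\langle p^k,v^k\rangle\}$ converges.

We have $\|v^k-(\pi_2-\pi_1)\|\le2\rho'\sqrt\nu$ for all $k$. Letting $\rho'\downarrow0$ shows that $\{\langle p^k,\pi_2-\pi_1\rangle\}$ is a uniform limit of convergent sequences, so it also converges.

Finally, suppose $y^k\to0$. By Lemma 1(b), $Q(y^k,p^k)\to f^*$ and all limit points of $\{p^k\}$ are dual solutions. Take $\pi_1$ and $\pi_2$ to be any two of them. Then $\langle\pi_1,\pi_2-\pi_1\rangle=\langle\pi_2,\pi_2-\pi_1\rangle$, so $\pi_1=\pi_2$. □

Dual optimality does need some condition beyond (13). For example, take an equality-constrained problem with a unique solution $x^*$, a constant penalty, and $K_0=\{x^*\}\times\mathbb R^m$. Then $x^k=x^*$ always satisfies (6), and the multipliers never move.

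The proof also gives an explicit bound under a constant tolerance $c_k\|y^k\|\le\bar\epsilon$. Let

$$E_k=d_k^2+(1-\sigma)\sum_{j\le k}\Delta_j^2,\qquad \Lambda_k=\sum_{j\le k}\delta_j.$$

From (14), $E_k\le(\sqrt{E_{k-1}}+\delta_k)^2+2\bar\epsilon\delta_k$. Induction then yields

$$\sqrt{E_k}\le\Lambda_k+\sqrt{d_0^2+2\bar\epsilon\Lambda_k}. \tag{18}$$

Take $K_0$ to be the whole space and $\rho=\nu^{-1/2}$. Then $d_0=0$, and Lemma 3(b) gives $\Lambda_k\le\nu\big(1+\frac12\|a-(x^*,p^*,p^*)\|^2\big)$. The bound on $\sum_k\Delta_k^2$ is thus polynomial in the dimension.

## 5 Variable bounds and deletion of the norm term

Now add to (1) the constraint $x\in B$, where $B$ is a bounded box enforced in the subproblems. As shown in [7, Sect. 5], relation (8) becomes (3) together with $y^k\in\nabla L_k(x^k)+N_B(x^k)$, where $N_B$ is the normal cone map. We let $y^k$ be either $\nabla L_k(x^k)$ or the element of least norm in this set.

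**Proposition 3** *Suppose this problem has a saddle point, $\sigma\in[0,1)$, and $0<\inf_kc_k\le\sup_kc_k<\infty$. Use the updates (3) and (12), with $K_0=B\times\mathbb R^m$. Let $x^k\in B$ be any points satisfying*

$$\frac2{c_k}\langle x^k-w^{k-1},y^k\rangle\le\sigma\left(\|h(x^k)\|^2+\Big\|\min\Big\{\frac{\mu^{k-1}}{c_k},-g(x^k)\Big\}\Big\|^2\right). \tag{19}$$

*Then the multipliers are bounded, $h(x^k)\to0$, $\max\{0,g(x^k)\}\to0$, $f(x^k)\to f^*$, and the distance from $x^k$ to the solution set tends to zero.*

*Proof* By (3), condition (19) is (6) divided by $c_k^2$. Also

$$\nabla L_k(x^k)=\nabla f(x^k)+\nabla h(x^k)^\top\lambda^k+\nabla g(x^k)^\top\mu^k .$$

Differentiable convex functions have continuous gradients, so all the derivatives here are bounded on $B$. Since $\|y^k\|\le\|\nabla L_k(x^k)\|$ and $\{c_k\}$ is bounded, (13) holds automatically. The claims now follow from Proposition 2, the definition of $F$, and the compactness of $B$. □

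One line search suffices to satisfy (19). Let $\hat x\in B$ be the output of any solver, and let $x^k$ minimize $L_k$ on the segment from $w^{k-1}\in B$ to $\hat x$. Then

$$\langle x^k-w^{k-1},\nabla L_k(x^k)\rangle\le0,\qquad L_k(x^k)\le L_k(\hat x).$$

Even $x^k=w^{k-1}$ is acceptable. In that extreme case the update (12) does the optimization itself, as a cutting-plane method. At the other extreme is the exact method of multipliers. Proposition 3 allows the solver to move arbitrarily between the two.

## 6 The norm term in infinite dimension

We now show that no choice of update extends Propositions 1 and 2 to general Hilbert spaces. By a *rule* we mean any deterministic procedure that, given $p^0$, chooses $w^0$ and then chooses each $w^k$ from the data

$$\big(x^j,y^j,p^j,F(x^j,u^j)\big),\qquad j\le k .$$

A rule may depend on the penalty and the tolerances, and its memory and computation are unrestricted. A *run* is a collection of sequences obeying the rule and (6)–(8).

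**Proposition 4** *Let $X$ and $U$ be infinite-dimensional Hilbert spaces. Fix $\sigma\in[0,1)$, a constant penalty $c_k=c>0$, a nonincreasing sequence $\epsilon_k\to0$, and a modulus $\phi$. The following are equivalent:*

*(a) There is a rule under which $u^k\to0$ in every run, for every closed proper convex $F$ with a saddle point.*

*(b) $\sum_k\epsilon_k^2<\infty$ and $\kappa:=\sup_{t>0}\phi(t)/t<\infty$.*

*If (b) holds, one may use $w^k=w^{k-1}-\tau cy^k$ for any $\tau>0$ with $2\tau\kappa^2<1-\sigma$. Then also $F(x^k,u^k)\to f^*$, and $\{p^k\}$ converges weakly to a dual solution.*

*If (b) fails, every rule admits a run, on a Lipschitz continuous convex $F$ with a saddle point, in which $\langle x^k-w^{k-1},y^k\rangle=0$ for all $k$ and $\|u^k\|\ge1/c$ infinitely often.*

*Proof* Suppose first that (b) holds. This direction follows the argument of [7]. For $z^*\in Z^*$, let

$$V_k=\|p^k-p^*\|^2+\tau^{-1}\|w^k-x^*\|^2.$$

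Combining (10) at $z^*$ with the update of $w^k$, and then using (6) and (7), gives

$$\begin{aligned}V_k+2c\gamma_k(z^*)&=V_{k-1}-\Delta_k^2+2c\langle y^k,x^k-w^{k-1}\rangle+\tau c^2\|y^k\|^2\\&\le V_{k-1}-(1-\sigma-2\tau\kappa^2)\Delta_k^2+2\tau\epsilon_k^2 .\end{aligned}$$

Hence $\{p^k\}$ and $\{w^k\}$ are bounded, and $\{\Delta_k^2\}$ and $\{\gamma_k(z^*)\}$ are summable. By (7), $y^k\to0$, so Lemma 1 applies. For dual solutions $\pi_1,\pi_2$, the sequence

$$\langle p^k-p^{k-1},\pi_2-\pi_1\rangle=c\gamma_k(x^*,\pi_2)-c\gamma_k(x^*,\pi_1)$$

is summable. As in Proposition 2, any two weak limit points of $\{p^k\}$ therefore coincide.

Now suppose that (b) fails, and fix a rule. We construct the run first and the function $F$ afterward.

*Choice of scales.* We partition the positive integers into consecutive finite blocks $I_1,I_2,\dots$, and choose a nonincreasing sequence $\{\eta_k\}\subset(0,1]$, so that the numbers $t_k=2^{-i}\eta_k$, $k\in I_i$, satisfy

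$$\eta_k\le\epsilon_k+\phi(t_k),\qquad1\le\sum_{k\in I_i}t_k^2\le2. \tag{20}$$

There are two cases.

- If $\sum_k\epsilon_k^2=\infty$, take $\eta_k=\min\{1,\epsilon_k\}$.
- Otherwise $\kappa=\infty$, so concavity gives $\phi(t)/t\to\infty$ as $t\downarrow0$. Choose nonincreasing numbers $\omega_i\in(0,1]$ with $\phi(2^{-i}\omega_i)\ge\omega_i$, and take $\eta_k=\omega_i$ on $I_i$.

In both cases, end each block as soon as its sum of $t_k^2$ reaches $1$. This happens after finitely many indices, and (20) follows. The sequence $\{t_k\}$ is nonincreasing, and $t_j\le t_k/2$ whenever $j$ lies in a later block than $k$.

*The run.* Let $\{b_k\}$ be orthonormal in $U$. Put $p^0=0$ and

$$p^k=\sum_{j\in I_i,\ j\le k}t_jb_j\qquad(k\in I_i).$$

Then $\|p^k\|^2\le2$, and

$$cu^k=p^{k-1}-p^k=\begin{cases}p^{k-1}-t_kb_k,&\text{if $k$ is first in its block,}\\-t_kb_k,&\text{otherwise.}\end{cases} \tag{21}$$

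Thus $\Delta_k\ge t_k$ always, and $\Delta_k\ge1$ at the start of every block after the first.

Once the rule has produced $w^{k-1}$, choose a unit vector $e_k\in X$ orthogonal to $w^{k-1},e_1,\dots,e_{k-1}$, and set

$$y^k=-\frac{\eta_k}{c}\,e_k,\qquad x^k=\sum_{j<k}\frac{2t_j^2+2}{\eta_j}\,e_j .$$

Give the rule the data $(x^k,y^k,p^k,t_k^2/c)$ to obtain $w^k$. By construction $\langle x^k-w^{k-1},y^k\rangle=0$, so (6) holds. Condition (7) follows from (20) and $\Delta_k\ge t_k$.

*The function.* Define

$$x^*=\sum_{j\ge1}\frac{2t_j^2}{\eta_j}\,e_j .$$

The series converges, because its squared coefficients over $I_i$ sum to at most $2\cdot4^{1-i}$. Let

$$A_j(x,u)=\langle y^j,x-x^*\rangle+\langle p^j,u\rangle,\qquad F=\max\Big\{0,\ \sup_jA_j\Big\}.$$

The functions $A_j$ vanish at $(x^*,0)$ and have uniformly bounded gradients. Hence $F$ is convex and Lipschitz continuous. Since $F\ge0=F(x^*,0)$, the pair $(x^*,0)$ is a saddle point.

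It remains to verify the data given to the rule. For all $j$ and $k$,

$$cA_j(x^k,u^k)=2t_j^2-\eta_j\langle e_j,x^k\rangle+\langle p^j,cu^k\rangle .$$

Using (21), we distinguish three cases.

- If $j<k$, the first two terms sum to $-2$. The last is either $0$ or $\langle p^j,p^{k-1}\rangle\le2$. The total is at most $0$.
- If $j\ge k$ lies in the block of $k$, the total is $2t_j^2-t_k^2\le t_k^2$, with equality for $j=k$.
- If $j$ lies in a later block, the total is $2t_j^2\le t_k^2/2$.

Therefore $F(x^k,u^k)=A_k(x^k,u^k)=t_k^2/c$. Since $A_k\le F$, we have $(y^k,p^k)\in\partial F(x^k,u^k)$. The constructed sequences thus form a run for $F$, with $\|u^k\|\ge1/c$ infinitely often. □

Imposing (6) for several auxiliary vectors at each iteration would not help, since $e_k$ can be chosen orthogonal to any finite set.

The construction also shows that bounds such as (18) must depend on the dimension. Let $n\ge J+1$ and $m\ge J$, and fix $R,\bar\epsilon>0$. Use a single block of $J$ indices, with $\eta_k=\bar\epsilon$ and $t_k^2=\bar\epsilon R/(2\sqrt J)$. The verification of the data is unchanged. For any rule, we obtain a problem with $\|x^*\|=R$ and $p^0=p^*=0$, and $J$ steps satisfying (6), (8) and $c\|y^k\|=\bar\epsilon$, for which

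$$\|p^J\|^2=\sum_{k=1}^J\Delta_k^2=\tfrac12\,\bar\epsilon R\sqrt J .$$

## 7 Concluding discussion

The norm term in (4) is the price of a guarantee that holds in every dimension. Proposition 4 shows that, among criteria of the form (6)–(7), Eckstein and Silva found the largest order of relative tolerance with that property. In any fixed finite dimension, the inner product condition is enough to prevent errors satisfying (13) from accumulating. With the averaged update, the norm tolerance need tend to zero only to make the multipliers optimal, and its rate is irrelevant to convergence.

These results concern what an error criterion must require. We have made no computational tests and claim no reduction in running time. Both updates store one cut per outer iteration. The projection update is straightforward to implement when the number of outer iterations is modest. The averaged update involves an integral in dimension $n+2m$ and is mainly of theoretical interest.

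Three questions remain open. We do not know whether the projection update always makes the multipliers converge when the dual solution is not unique, or whether a bounded number of cuts would suffice. Also, the counterexample in Proposition 4 uses infinitely many multipliers, so it does not determine the admissible tolerances for problems with infinitely many variables and finitely many constraints.
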